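# The exact error of the modified barrier method with moving shifts

Claude

*Autonomous unpublished manuscript*

**Jensen and Polyak proved that the modified barrier method converges on convex programs, degenerate or not, when its constraint shifts are held fixed. We let the shifts of different constraints move separately in an interval $[a,b]\subset(0,\infty)$, and we determine the worst-case error of every such schedule. The error is the amount by which the constraints must be relaxed before the limiting objective value becomes attainable. The worst case is taken over initial multipliers and over convex programs with a Slater point and a nonempty bounded solution set. It equals a limiting Kullback–Leibler distance from the best-weighted schedule to the nonincreasing sequences. If a list of shifts is rotated among the constraints, the worst-case error is their arithmetic mean minus their geometric mean. If the shifts $a$ and $b$ are exchanged at intervals of length $1,q,q^2,\dots$, it is zero if and only if $b/a\le q$. In both cases linear programs are as bad as convex ones.**

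## Introduction

The modified barrier method of Polyak [1] replaces a constraint $f_i(x)\ge0$ by a weighted logarithmic barrier for the shifted constraint $f_i(x)>-\sigma_i$. The shift $\sigma_i$ is the reciprocal of the barrier parameter. After each minimization the weights are updated, and they serve as estimates of the Lagrange multipliers.

Jensen and Polyak [2] showed that with fixed shifts the method needs no nondegeneracy assumption. The primal and dual values converge to the optimum, and suitable averages of the primal iterates become feasible. Their proof of feasibility rests on the inequality between the arithmetic and geometric means. Powell [3] proved convergence of the primal iterates themselves for linear programs. The proximal interpretation of the method [4, 5] also covers a parameter that changes from step to step but is common to all constraints.

Adjusting the parameters one constraint at a time is an idea as old as multiplier methods [6]. The rules in [7–9] tie the parameter of each constraint to its multiplier. Silva, Eckstein, and Humes [10] allow independent adjustments above a lower limit of the same type. In our notation, these rules drive a shift to zero when its multiplier tends to zero. The theory of variable Bregman distances [11] uses a different hypothesis, namely that the relative increases of the distance are summable. Unequal but fixed parameters are treated, for a related continuous-time system, in [12]. These results give sufficient conditions for convergence.

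In this paper we find exactly how much is lost when the shifts of [2] are allowed to move in a compact interval $[a,b]$. For each schedule of shifts we give a formula for the worst-case error, and hence a necessary and sufficient condition for convergence on all programs with a Slater point and a nonempty bounded solution set. The error never exceeds the largest possible difference between the arithmetic and geometric means of numbers in $[a,b]$. This bound does not involve the program, and it is sharp. We also show that, for this method, the accumulated logarithmic increases of the shifts need not be bounded. They may grow like $\ln s$ over $s$ iterations, whereas growth like $c\ln s$ can cause failure for every $c>1$.

Nonoptimal limits caused by step-size rules are known for affine scaling [13] and for coordinatewise adaptive gradient methods [14]. The mechanism in our examples resembles volatility pumping in portfolio theory [15], from which we borrow the word "pump." The alternative between pumps and averages is analogous to the one between Ponzi schemes and Følner sets in [16]. Smooth convex interpolation as a source of counterexamples was developed by Bolte and Pauwels [17]; we use a direct construction instead of their theorem.

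We first treat two families of schedules for which linear programs give the worst case. We then prove the formula for arbitrary schedules.

## Moving shifts for linear programming problems

The upper bounds do not use linearity, so we formulate the method for the convex program

$$\min f_0(x)\quad\text{subject to}\quad f_i(x)\ge0,\quad i=1,\dots,m. \tag{1}$$

The functions are differentiable on $\Re^n$, $f_0$ is convex, and $f_1,\dots,f_m$ are concave. Throughout the paper we assume that some point satisfies all constraints strictly and that the solution set is nonempty and bounded. We write $f^*$ for the optimal value and put

$$L(x,u)=f_0(x)-\sum_iu_if_i(x),\qquad \psi(u)=\inf_xL(x,u).$$

A *schedule* is a sequence $\sigma=\{\sigma^s\}_{s\ge1}$ in $[a,b]^p$, where $0<a<b$. Each constraint $i$ is assigned to a class $j(i)\in\{1,\dots,p\}$ and has shift $\sigma^s_{j(i)}$ at iteration $s$. A class may contain any number of constraints, including none.

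**Algorithm 1** The modified barrier method with schedule $\sigma$:

1. Choose $u^0>0$ and set $s=1$.
2. Let $x^s$ minimize
$$F_s(x)=f_0(x)-\sum_iu_i^{s-1}\sigma^s_{j(i)}\ln\bigl(1+f_i(x)/\sigma^s_{j(i)}\bigr),$$
where $F_s=\infty$ if a logarithm is undefined.
3. Set $u_i^s=u_i^{s-1}\big/\bigl(1+f_i(x^s)/\sigma^s_{j(i)}\bigr)$ for each $i$.
4. Increase $s$ by one and return to step 2.

When all shifts equal $1/k$, this is the method of [2]. A *run* consists of a program, an assignment of classes, and the sequences generated from some $u^0$. Proposition 1 below shows that, in every run, $\psi(u^s)$ and $f_0(x^s)$ have a common limit $\psi_\infty\le f^*$. We define the *error* of the run as

$$\min\{\epsilon\ge0\mid f_0(x)\le\psi_\infty\text{ and }f_i(x)\ge-\epsilon,\ i=1,\dots,m,\text{ for some }x\}.$$

The error is zero exactly when $\psi_\infty=f^*$. In general, $f^*-\psi_\infty$ is at most the error times $\sum_iu_i^*$, for any dual solution $u^*$.

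Let $e(\sigma)$ be the supremum of the error over all runs with schedule $\sigma$. Let $e_{LP}(\sigma)\le e(\sigma)$ be the supremum over runs on linear programs.

A small example shows how an error arises. Consider

$$\min v\quad\text{subject to}\quad y\ge0,\quad 1-y\ge0,\quad v+4-10y\ge0,\quad v-6+10y\ge0,\quad v\ge0. \tag{2}$$

The unique solution is $(y,v)=(1/2,1)$. Put the second and fourth constraints in class 2 and the others in class 1, and let the classes exchange the shifts 1 and 9 at every iteration. Suppose that $u^0$ is dual feasible and that its third and fourth components are small enough. The run then approaches the cycle in Table 1, as we verify in Remark 1.

**Table 1** Limiting behavior of Algorithm 1 on program (2).

| Shifts | $(y,v)$ | $f_1,\dots,f_5$ | Factors $u_i^s/u_i^{s-1}$ |
|---|---|---|---|
| $(1,9)$ | $(0.1,\,0)$ | $0.1,\ 0.9,\ 3,\ -5,\ 0$ | $10/11,\ 10/11,\ 1/4,\ 9/4,\ 1$ |
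| $(9,1)$ | $(0.9,\,0)$ | $0.9,\ 0.1,\ -5,\ 3,\ 0$ | $10/11,\ 10/11,\ 9/4,\ 1/4,\ 1$ |

The third and fourth constraints are violated on average, yet their multipliers shrink by the factor $9/16$ every two iterations. The objective values converge to 0 instead of 1.

To state the first theorem, we put

$$E(a,b)=\max_{0\le\theta\le1}\bigl[\theta a+(1-\theta)b-a^\theta b^{1-\theta}\bigr].$$

This constant is familiar from the converse of the arithmetic–geometric mean inequality [18]. It is asymptotic to $(b-a)^2/(8a)$ as $b/a\to1$.

**Theorem 1** Schedules with values in $[a,b]$ have the following properties.

1. Suppose that a list $c_1,\dots,c_p$ is rotated, so that $\sigma_j^s=c_{j+s}$ with indices taken modulo $p$. If $A$ and $G$ are the arithmetic and geometric means of the list, then
$$e(\sigma)=e_{LP}(\sigma)=A-G.$$
2. Every schedule has $e(\sigma)\le E(a,b)$. In every run, the mean of $x^1,\dots,x^N$ violates no constraint by more than $E(a,b)+O(1/N)$. The supremum of $e_{LP}(\sigma)$ over all $p$ and all periodic schedules is $E(a,b)$.
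3. Let $p=2$ and $q>1$. Divide the iterations into consecutive blocks of lengths $\lceil q^l\rceil$, $l=0,1,\dots$. Use the shifts $(a,b)$ in even blocks and $(b,a)$ in odd blocks. Then
$$e(\sigma)=e_{LP}(\sigma)=\begin{cases}0,&b\le qa,\\[2pt] \tfrac12\Bigl[a+b-(q+1)\bigl(a(b/q)^q\bigr)^{1/(q+1)}\Bigr]>0,&b>qa.\end{cases}$$

The proof uses three propositions. The first collects the parts of the argument in [2] that do not depend on the schedule.

**Proposition 1 [convergence in value]** Algorithm 1 is well defined, and the sequences $\{x^s\}$ and $\{u^s\}$ are bounded. The values $\psi(u^s)$, $s\ge1$, are nondecreasing with limit $\psi_\infty\le f^*$, and $f_0(x^s)\to\psi_\infty$.

*Proof* Every nonempty set of the form

$$\{x\mid f_0(x)\le c,\ f_i(x)\ge-b,\ i=1,\dots,m\} \tag{3}$$

has the same recession cone as the solution set [19, Section 8], and is therefore compact. It follows that $f_0$ is unbounded above on any ray in the domain of $F_s$. By convexity it grows at least linearly there, while the logarithms grow at most logarithmically. Thus the closed convex function $F_s$ has bounded level sets and attains its minimum.

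The equation $\nabla F_s(x^s)=0$ reads $\nabla_xL(x^s,u^s)=0$, so $\psi(u^s)=L(x^s,u^s)$. For $s\ge2$,

$$\psi(u^s)-\psi(u^{s-1})\ge L(x^s,u^s)-L(x^s,u^{s-1})=\sum_i\frac{u_i^sf_i(x^s)^2}{\sigma^s_{j(i)}}.$$

Since $\psi(u^s)\le f^*$, the dual values converge and $u_i^sf_i(x^s)^2\to0$. At a strictly feasible point $\hat x$ we have $\sum_iu_i^sf_i(\hat x)\le f_0(\hat x)-\psi(u^1)$, so $\{u^s\}$ is bounded. Hence $u_i^sf_i(x^s)\to0$ and $f_0(x^s)\to\psi_\infty$. The points $x^s$ therefore lie in one set of the form (3). ■

In particular, the set (3) with $c=\psi_\infty$ is nonempty and compact, so the minimum that defines the error is attained.

The second proposition is a weighted form of the averaging argument. For $w,v\ge0$ let

$$d(w,v)=w\ln(w/v)-w+v,$$

with $d(0,v)=v$, and $d(w,0)=\infty$ for $w>0$. This function is nonnegative and positively homogeneous. Elementary maximization gives, for $w,\lambda\ge0$ and $c>0$,

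$$d(w,\lambda c)=\sup_{z>-c}\,[\,w\ln(1+z/c)-\lambda z\,]. \tag{4}$$

Let $\Lambda_\delta$ be the set of finitely supported probability vectors $\lambda=(\lambda_1,\lambda_2,\dots)$ whose entries are at most $\delta$. Define

$$D_j(\lambda)=\inf\Bigl\{\sum_td(w_t,\lambda_t\sigma_j^t)\Bigm| w_1\ge w_2\ge\cdots\ge0\Bigr\},$$

$$\gamma(\sigma)=\lim_{\delta\downarrow0}\ \inf_{\lambda\in\Lambda_\delta}\ \max_{1\le j\le p}D_j(\lambda). \tag{5}$$

Thus $D_j(\lambda)$ is the Kullback–Leibler distance from the weighted shifts of class $j$ to the nonincreasing sequences. The choice $w=0$ gives $D_j(\lambda)\le b$, and the limit in (5) exists by monotonicity.

**Proposition 2 [feasibility of averages]** For every run there is a constant $C$ such that, for all $\delta>0$ and $\lambda\in\Lambda_\delta$, the point $\bar x=\sum_t\lambda_tx^t$ satisfies

$$f_i(\bar x)\ge-D_{j(i)}(\lambda)-C\delta,\qquad i=1,\dots,m.$$

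Consequently $e(\sigma)\le\gamma(\sigma)$.

*Proof* Let $j=j(i)$, and let $w$ be a nonincreasing sequence for which $\sum_td(w_t,\lambda_t\sigma^t_j)$ is finite. Then $w$ has finite support. Replacing $w_t$ by $\min\{w_t,b\delta\}$ does not increase the sum, so we may assume $w_1\le b\delta$. By (4) and step 3,

$$\lambda_tf_i(x^t)+d(w_t,\lambda_t\sigma_j^t)\ge w_t\ln(u_i^{t-1}/u_i^t).$$

Let $C_0=\sup_{i,\,s\ge0}\ln(u_i^s/u_i^0)$, which is finite and nonnegative. Summation by parts gives

$$\sum_tw_t\ln(u_i^{t-1}/u_i^t)=\sum_s(w_s-w_{s+1})\ln(u_i^0/u_i^s)\ge-C_0b\delta.$$

The first assertion follows from the concavity of $f_i$.

We also have $f_0(\bar x)\le\sum_t\lambda_tf_0(x^t)$. The right side tends to $\psi_\infty$ as $\delta\to0$, uniformly over $\lambda\in\Lambda_\delta$. Choose weights that approach the value (5). Any cluster point $x$ of the corresponding averages has $f_0(x)\le\psi_\infty$ and $f_i(x)\ge-\gamma(\sigma)$ for all $i$. ■

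The third proposition generalizes example (2). Write

$$|\sigma^s|=\sum_j\sigma^s_j,\qquad \pi^s=\sigma^s/|\sigma^s|,\qquad H=\Bigl\{y\in\Re^p\Bigm|\sum_jy_j=1\Bigr\}.$$

**Proposition 3 [linear realization]** Let $r$ be a probability vector and $Z:H\to\Re^p$ an affine map with $r^{T}Z\equiv-\epsilon<0$. Put $z^s=Z(\pi^s)$. Suppose that $\inf_{s,j}(\sigma_j^s+z_j^s)>0$ and that, for some $\beta>0$ and $B\ge0$,

$$\sum_{t\le s}\ln(1+z_j^t/\sigma_j^t)\ge2\beta s-B\qquad\text{for all }s\text{ and }j. \tag{6}$$

Then some run on a linear program with $p$ variables and $2p+1$ constraints has error at least $\epsilon$.

*Proof* Fix $0<\eta\le\beta\inf_s|\sigma^s|$. Identify $H\times\Re$ with $\Re^p$, and consider

$$\min v\quad\text{subject to}\quad \eta y_j\ge0,\quad v+Z_j(y)\ge0\quad(j=1,\dots,p),\qquad v\ge0. \tag{7}$$

The constraints with index $j$ belong to class $j$, and the last constraint belongs to class 1. The program is strictly feasible and has a nonempty bounded solution set. Since $r^TZ\equiv-\epsilon$, every point with $v\le0$ violates some constraint by at least $\epsilon$. It therefore suffices to find a run with $v^s\to0$.

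Denote the multipliers of the three groups of constraints by $g_j$, $h_j$, and $h_0$, and put $|h|=h_1+\dots+h_p$. Dual feasibility means that the Lagrangian is constant on $H\times\Re$. This holds after every iteration. It is equivalent to $h_0=1-|h|$ together with equations that express each $g_j-g_1$ as a fixed linear function of $h_1,\dots,h_p$.

Let $Q_s=\{(y,v)\in H\times\Re\mid\|y-\pi^s\|_2\le\rho,\ |v|\le\rho\}$. Choose $\rho>0$, independent of $s$, so small that on every $Q_s$ we have $y>0$, the arguments of all logarithms in $F_s$ are uniformly bounded away from zero, and

$$\ln\Bigl(1+\frac{v+Z_j(y)}{\sigma_j^s}\Bigr)\ge\ln\Bigl(1+\frac{z_j^s}{\sigma_j^s}\Bigr)-\beta,\qquad 0<\ln\Bigl(1+\frac{\eta y_1}{\sigma_1^s}\Bigr)\le\beta. \tag{8}$$

The last requirement can be met because at $y=\pi^s$ that logarithm is at most $\ln(1+\beta)<\beta$.

We claim that there is a $\kappa>0$, independent of $s$, such that $(y^s,v^s)\in Q_s$ whenever the multipliers entering iteration $s$ are dual feasible and satisfy

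$$g_1\le1,\qquad |h|\le\kappa g_1. \tag{9}$$

Under (9) we have $h_0=1+O(\kappa)$ and $g_j=g_1(1+O(\kappa))$. Dropping the superscript $s$, we obtain, uniformly in $s$ and on $Q_s$,

$$\frac{\partial F_s}{\partial v}=\frac{v}{\sigma_1+v}+O(\kappa),\qquad \frac{(y-\pi)^T\nabla_yF_s}{g_1}=-\eta\sum_j\frac{\sigma_j(y_j-\pi_j)}{\sigma_j+\eta y_j}+O(\kappa).$$

The ratio $\sigma_j/(\sigma_j+\eta\pi_j)$ does not depend on $j$, and $\sum_j(y_j-\pi_j)=0$. Hence the main term of the second expression equals

$$\eta^2\sum_j\frac{\sigma_j(y_j-\pi_j)^2}{(\sigma_j+\eta\pi_j)(\sigma_j+\eta y_j)}\ge\frac{\eta^2a\,\|y-\pi\|_2^2}{(b+\eta)^2}.$$

For small $\kappa$, therefore, $F_s$ can be decreased within $Q_s$ from every boundary point of $Q_s$. Its minimizer over $Q_s$ is interior, and by strict convexity it is the unique global minimizer. This proves the claim.

Start from positive dual feasible multipliers with $g_1^0\le1$ and $|h^0|\le\kappa e^{-B}g_1^0$. Such multipliers exist: fix $g_1^0$, take $h^0_1,\dots,h^0_p$ small, and solve for the rest. If the first $s$ iterates lie in $Q_1,\dots,Q_s$, then (6) and (8) give

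$$g_1^0e^{-\beta s}\le g_1^s\le1,\qquad |h^s|\le|h^0|e^{B-\beta s}.$$

Thus (9) holds at the next iteration, and by induction at all iterations. It follows that $h_0^s=1-|h^s|\to1$, and step 3 gives $v^s=\sigma_1^s(h_0^{s-1}/h_0^s-1)\to0$. ■

**Remark 1** Program (2) is (7) with $Z_j(y)=4-10y_j$ and $\eta=1$. The sums in (6) are at least $s\ln(4/3)-\ln3$, so we may take $\beta=1/8$. Since $\ln(4/3)>2\beta$, the ratio $|h^s|/g_1^s$ tends to zero. The claim in the proof then applies eventually for every small $\rho$, which yields Table 1.

**Proof of Theorem 1** For the first property, let $N$ be a multiple of $p$. Take $\lambda_t=1/N$ and $w_t=G/N$ for $t\le N$, and zero afterward. Then

$$D_j(\lambda)\le\frac1p\sum_{l=1}^pd(G,c_l)=A-G,$$

so $e(\sigma)\le A-G$ by Proposition 2. Conversely, let $0<\epsilon<A-G$. Take $r$ uniform and $Z_j(y)=A-\epsilon-pAy_j$. Then $r^TZ\equiv-\epsilon$ and $\sigma_j^s+z_j^s=A-\epsilon$. Each period adds $p\ln((A-\epsilon)/G)>0$ to the sum in (6). Proposition 3 gives $e_{LP}(\sigma)\ge\epsilon$.

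For the second property, put $\tau=(b-a)/\ln(b/a)\in(a,b)$. Then $d(\tau,a)=d(\tau,b)$. The concave function that defines $E(a,b)$ is maximized where $a^\theta b^{1-\theta}=\tau$. For this $\theta$,

$$E(a,b)=\theta a+(1-\theta)b-\tau=\theta d(\tau,a)+(1-\theta)d(\tau,b)=d(\tau,a).$$

By convexity, $d(\tau,c)\le E(a,b)$ for all $c\in[a,b]$. Proposition 2, with $\lambda_t=1/N$ and $w_t=\tau/N$ for $t\le N$, gives both upper bounds. For sharpness, apply the first property to lists of $a$'s and $b$'s in which the proportion of $a$'s tends to $\theta$.

For the third property, let $\lambda_t$ be proportional to $q^{-l}$ in block $l<N$, and zero afterward. The normalizing sum is $N+O(1)$. As $N\to\infty$, the largest weight tends to zero, and the even blocks receive half of the total weight in the limit.

Choose numbers $0<\tau_a\le\tau_b\le q\tau_a$. For either class, put $w_t=\lambda_t\tau_a$ when its shift is $a$, and $w_t=\lambda_t\tau_b$ when its shift is $b$. This sequence is nonincreasing, so

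$$e(\sigma)\le\tfrac12[d(\tau_a,a)+d(\tau_b,b)]. \tag{10}$$

If $b\le qa$, the choice $(\tau_a,\tau_b)=(a,b)$ gives $e(\sigma)=0$.

Suppose now that $b>qa$, and put $\tau=(a(b/q)^q)^{1/(q+1)}$. Then

$$\ln(\tau/a)=q\alpha,\qquad\ln(q\tau/b)=-\alpha,\qquad\text{where }\alpha=\frac{\ln(b/(qa))}{q+1}>0.$$

With $(\tau_a,\tau_b)=(\tau,q\tau)$ the logarithmic terms in (10) cancel, and the bound becomes $\epsilon_0=\frac12[a+b-(q+1)\tau]$. This number is positive by the weighted mean inequality for $a$ and $b/q$.

Let $0<\epsilon<\epsilon_0$ and $\tau'=(a+b-2\epsilon)/(q+1)>\tau$. Set $z_j^s=\tau'-a$ when $\sigma_j^s=a$, and $z_j^s=q\tau'-b$ when $\sigma_j^s=b$. The points $\pi^s$ take two distinct values on the line $H$. Hence $z^s=Z(\pi^s)$ for an affine map with $(Z_1+Z_2)/2\equiv-\epsilon$.

Each term of (6) is $\ln(\tau'/\tau)$ plus a correction, which is $q\alpha$ when the shift is $a$ and $-\alpha$ when it is $b$. Pair each block with shift $a$ with the following block. The corrections in any initial part of a pair sum to at least $-\alpha$, because $q\lceil q^l\rceil-\lceil q^{l+1}\rceil\ge-1$. An unpaired first block contributes $-\alpha$. The sum in (6) is thus at least $s\ln(\tau'/\tau)-O(1+\ln s)$, and Proposition 3 gives $e_{LP}(\sigma)\ge\epsilon$. ■

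## Convex programming problems

We now show that the bound of Proposition 2 is exact for every schedule.

The formula takes a simpler form when the shifts have limiting frequencies. Call a schedule *equidistributed* if the empirical distributions of $\sigma^1,\dots,\sigma^N$ converge weakly to a measure $P$ whose support contains every $\sigma^s$. Periodic schedules have this property. So, almost surely, does a sequence of independent, identically distributed vectors in $[a,b]^p$.

For a positive continuous function $\chi$ on the support of $P$, write $\mathcal G[\chi]=\exp\int\ln\chi(c)\,dP(c)$, and put $G_j=\mathcal G[c_j]$.

**Theorem 2** Let $\sigma$ be a schedule in $[a,b]^p$.

1. We have $e(\sigma)=\gamma(\sigma)$. In particular, every run converges to the optimal value if and only if $\gamma(\sigma)=0$. The supremum defining $e(\sigma)$ is unchanged if we admit only programs with a $C^\infty$ objective, at most $p+1$ variables, and nonnegativity constraints.
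2. If $\sigma$ is equidistributed, then $e(\sigma)$ is the supremum of the numbers $\epsilon\ge0$ for which some probability vector $r$ satisfies
$$r^Tc>\epsilon\ \text{ on the support of }P,\qquad \mathcal G[r^Tc-\epsilon]\ge\sum_jr_jG_j. \tag{11}$$
If in addition $|\sigma^s|$ is constant, then $e_{LP}(\sigma)=e(\sigma)$. For any equidistributed schedule, $e(\sigma)=0$ if all ratios $\sigma_j^s/\sigma_1^s$ are constant in $s$, and $e_{LP}(\sigma)>0$ otherwise.
3. Let
$$V_s=\sum_{t<s}\max_j\ln(\sigma_j^{t+1}/\sigma_j^t).$$
If $\liminf_{s\to\infty}V_s/\ln s\le1$, then $e(\sigma)=0$. The constant 1 cannot be increased, even for two classes and linear programs in two variables, however close $b$ is to $a$.

For the lower bound we isolate the feature of Table 1 that causes the error. An *$\epsilon$-pump* is a probability vector $r\in\Re^p$ together with a bounded sequence $z^s\in\Re^p$ such that

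$$z_j^s>-\sigma_j^s,\qquad\inf_{s,j}\prod_{t\le s}(1+z_j^t/\sigma_j^t)>0,\qquad r^Tz^s\le-\epsilon\ \text{ for all large }s.$$

It describes constraint values that remain infeasible and yet keep the multipliers bounded. We show that a pump exists whenever averaging fails, and that every pump can be realized, up to an arbitrarily small loss, by a convex program.

**Proposition 4 [existence of pumps]** If $0<\epsilon<\gamma(\sigma)$, then an $\epsilon$-pump exists.

*Proof* Choose an integer $M$ such that $\inf_{\lambda\in\Lambda_{1/M}}\max_jD_j(\lambda)>\epsilon$. Fix $N\ge M$, and let $\Lambda$ be the compact convex set of members of $\Lambda_{1/M}$ supported in $\{1,\dots,N\}$. Define the convex sets

$$Y_j=\Bigl\{z\in\Re^N\Bigm|z^t>-\sigma_j^t\ \ (t\le N),\quad\sum_{t\le s}\ln(1+z^t/\sigma_j^t)\ge0\ \ (s\le N)\Bigr\}.$$

For $\lambda\in\Lambda$, the supremum of $-\lambda^Tz$ over $Y_j$ is finite, and every positive $z$ satisfies the constraints strictly. By the Lagrange multiplier theorem [19, Theorem 28.2], there are multipliers $\mu_s\ge0$ for the partial-sum constraints whose Lagrangian has the same supremum. Put $w_t=\sum_{s=t}^N\mu_s$, which is nonincreasing. Then (4) gives

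$$\sup_{z\in Y_j}(-\lambda^Tz)=\sum_{t\le N}d(w_t,\lambda_t\sigma_j^t)\ge D_j(\lambda).$$

Let $Y$ be the convex hull of $Y_1\cup\dots\cup Y_p$. We have shown that

$$\inf_{\lambda\in\Lambda}\ \sup_{\zeta\in Y}\,(-\lambda^T\zeta)>\epsilon.$$

For a bilinear function on a product of convex sets, one of them compact, the infimum and supremum may be exchanged [20]. Hence there is a point $\zeta=\sum_jr_jz_j$, with $z_j\in Y_j$ and $r$ a probability vector, such that $\lambda^T\zeta<-\epsilon$ for all $\lambda\in\Lambda$.

In particular, any $M$ entries of $\zeta$ have mean less than $-\epsilon$. All entries of all the $z_j$ exceed $-b$. It follows that $\zeta^t\le Mb$ and $r_jz_j^t\le(M+1)b$.

Now let $N\to\infty$ along a subsequence on which $r$ converges. For the classes with positive limiting weight, the numbers $z_j^t$ are eventually bounded, uniformly in $t$ and $N$. A diagonal argument makes them converge for each $t$. The inequalities $\prod_{t\le s}(1+z_j^t/\sigma_j^t)\ge1$ pass to the limit, and they force $z_j^t>-\sigma_j^t$. For the other classes, $r_jz_j^t\ge-r_jb\to0$, and we replace $z_j$ by zero.

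In the limit, any $M$ of the numbers $r^Tz^t$ have mean at most $-\epsilon$. Thus fewer than $M$ of them exceed $-\epsilon$. ■

**Proposition 5 [convex realization]** If an $\epsilon$-pump exists and $0<\epsilon'<\epsilon$, then some run has error at least $\epsilon'$. Its program has a $C^\infty$ objective, at most $p+1$ variables, and only nonnegativity constraints.

*Proof* Discard the classes with $r_j=0$ and renumber the rest. The variables are $\xi\in\Re$ and $x\in\Re^p$. The constraint $\xi\ge0$ belongs to class 1, and $x_j\ge0$ belongs to class $j$. We first prescribe the iterates and then construct the objective.

Put $x^0=0$ and $x_j^s=z_j^s+\epsilon-\epsilon'$ for $s\ge1$. Then $r^Tx^s\le-\epsilon'$ for all large $s$. Since $z$ is bounded, there is a $\beta>0$ such that

$$\ln(1+x_j^s/\sigma_j^s)\ge\ln(1+z_j^s/\sigma_j^s)+2\beta\qquad(s\ge1).$$

Put $\eta=a\beta/2$ and $\xi^s=\eta+\eta/(s+1)$. For a number $\kappa>0$ to be chosen, define

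$$\nu^s=\prod_{t=1}^s(1+\xi^t/\sigma_1^t)^{-1},\qquad u_j^s=\kappa\prod_{t=1}^s(1+x_j^t/\sigma_j^t)^{-1}\qquad(s\ge0).$$

These are the multipliers that step 3 would produce from the prescribed iterates. We have $e^{-\beta s}\le\nu^s\le(1+\eta/b)^{-s}$. The differences $\Delta_s=\nu^s-\nu^{s+1}=\nu^{s+1}\xi^{s+1}/\sigma_1^{s+1}$ therefore satisfy

$$(\eta/b)e^{-\beta(s+1)}\le\Delta_s\le(1+\eta/b)^{-s}. \tag{12}$$

Let $\phi$ be a convex $C^\infty$ function that vanishes on $(-\infty,-1]$, is positive elsewhere, and satisfies $\phi(t)=t$ for $t\ge1$. One is obtained by convolving $\max\{t,0\}$ with an even mollifier that is positive exactly on $(-1,1)$. Put

$$\Gamma(x)=\phi(r^Tx+\epsilon'-1),\qquad g^s=u^s-\kappa\nabla\Gamma(x^s).$$

Both $\Gamma(x^s)$ and $\nabla\Gamma(x^s)$ vanish for large $s$. The definition of a pump then gives $\|g^s\|\le C\kappa e^{-2\beta s}$, with $C$ independent of $\kappa$. Define

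$$\omega_s=\frac{\xi^s-\xi^{s+1}}4=\frac{\eta}{4(s+1)(s+2)},\qquad \ell_s(\xi,x)=\xi-\frac{\xi^s+\xi^{s+1}}2+\frac{(g^s-g^{s+1})^Tx}{\Delta_s}.$$

By (12), the last term of $\ell_s$ is $O(\kappa e^{-\beta s})$ on the bounded set $\{x^t\}$. Choose $\kappa$ so small that its absolute value there is at most $\omega_s$ for every $s$. Then

$$\ell_s(\xi^t,x^t)\ge\omega_s\quad(t\le s),\qquad\ell_s(\xi^t,x^t)\le-\omega_s\quad(t>s). \tag{13}$$

The objective is

$$f_0(\xi,x)=\kappa\Gamma(x)+\sum_{s\ge0}\Delta_s\,\omega_s\,\phi\bigl(\ell_s(\xi,x)/\omega_s\bigr).$$

The affine functions $\ell_s$ have uniformly bounded coefficients, and $\omega\phi(\ell/\omega)\le|\ell|+\omega$, so the series converges locally uniformly. The derivatives of order $l\ge1$ of its $s$th term are uniformly $O(\Delta_s\omega_s^{1-l})$, and these bounds are summable by (12). Thus $f_0$ is nonnegative, convex, and $C^\infty$.

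On a level set of $f_0$ within the orthant, the term $\kappa\Gamma$ bounds $x$, and the term $s=0$ then bounds $\xi$. The solution set is therefore nonempty and bounded.

By (13), the gradient at a prescribed iterate telescopes:

$$\nabla f_0(\xi^t,x^t)=\Bigl(\sum_{s\ge t}\Delta_s,\ \ \kappa\nabla\Gamma(x^t)+\sum_{s\ge t}(g^s-g^{s+1})\Bigr)=(\nu^t,u^t).$$

Given the multipliers $(\nu^{t-1},u^{t-1})$, this is the equation $\nabla F_t(\xi^t,x^t)=0$. Since $F_t$ is strictly convex, Algorithm 1 started at $(\nu^0,u^0)$ generates exactly the prescribed iterates.

For large $t$, (13) also gives $f_0(\xi^t,x^t)=\sum_{s\ge t}\Delta_s\ell_s(\xi^t,x^t)$, which tends to zero. Hence $\psi_\infty=0$. Any point with $f_0\le0$ has $\Gamma(x)=0$, that is, $r^Tx\le-\epsilon'$. Such a point violates some constraint by at least $\epsilon'$. ■

**Remark 2** The initial multipliers in Proposition 5 form the gradient of $f_0$ at the feasible point $(\xi^0,0)$. Thus both realizations start from positive dual feasible multipliers, as required in [2].

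**Proof of Theorem 2** Propositions 2, 4, and 5 give

$$e(\sigma)=\gamma(\sigma)=\sup\{\epsilon\ge0\mid\text{an }\epsilon\text{-pump exists}\}, \tag{14}$$

where $z=0$ serves as a $0$-pump. This proves the first property.

We prove the third property next. Put $K_s=e^{-V_s}$. Each sequence $K_s\sigma_j^s$ is nonincreasing, so $K_t\le(b/a)K_T$ for $t\ge T$. Let $S_T=\sum_{t\ge T}K_t$, which may be infinite.

Suppose that $S_T\le CTK_T$ for some $C$ and all $T$. Then

$$S_{T+1}=S_T-K_T\le\Bigl(1-\frac1{CT}\Bigr)S_T,$$

and so $S_T=O(T^{-1/C})$. Since $S_{\lceil s/2\rceil}\ge(s/2)(a/b)K_s$, we obtain $K_s=O(s^{-1-1/C})$. This contradicts $\liminf V_s/\ln s\le1$.

For every $C$, therefore, there are $T\le N$ with $\sum_{t=T}^NK_t\ge CTK_T$. Let $\lambda$ be the probability vector on $\{1,\dots,N\}$ proportional to $K_{\max\{t,T\}}$. Its entries are at most $b/(aC)$, and the indices $t<T$ carry total weight at most $1/C$. The sequence $w_t=\lambda_t\sigma_j^{\max\{t,T\}}$ is nonincreasing and equals $\lambda_t\sigma_j^t$ for $t\ge T$. Hence

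$$D_j(\lambda)\le\frac1C\max_{[a,b]^2}d.$$

Letting $C\to\infty$ gives $\gamma(\sigma)=0$.

For sharpness, take the schedule in property 3 of Theorem 1 with $q=(b/a)^{1/c}$, where $c>1$. In block $l$ we have $V_s=l\ln(b/a)$ and $\ln s=l\ln q+O(1)$, so $V_s/\ln s\to c$. Since $b>qa$, some run on a linear program in two variables has positive error.

For the second property, let $(r,z)$ be an $\epsilon$-pump and let $0\le\epsilon'<\epsilon$. Put $y^s=\sigma^s+z^s>0$. There is a $T$ such that $r^T\sigma^s-\epsilon\ge r^Ty^s$ for $s>T$. Every point $c$ of the support of $P$ is a cluster point of the schedule, so $r^Tc\ge\epsilon>\epsilon'$.

The geometric mean is concave and homogeneous, hence superadditive. Therefore

$$\prod_{t=T+1}^N(r^T\sigma^t-\epsilon')^{1/(N-T)}\ge\sum_jr_j\prod_{t=T+1}^N(y_j^t)^{1/(N-T)}.$$

As $N\to\infty$, the left side tends to $\mathcal G[r^Tc-\epsilon']$. By the definition of a pump, the $j$th product on the right has lower limit at least $G_j$. Thus $\epsilon'$ satisfies (11). The number zero always satisfies (11), with $r$ a unit vector.

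Conversely, let $\epsilon$ and $r$ satisfy (11), and let $0<\epsilon'<\epsilon$. Put

$$z_j^s=\frac{G_j\,(r^T\sigma^s-\epsilon')}{\sum_lr_lG_l}-\sigma_j^s.$$

Then $r^Tz^s=-\epsilon'$, and $\sigma_j^s+z_j^s$ is bounded away from zero. The averages of $\ln(1+z_j^s/\sigma_j^s)$ converge to

$$\ln\frac{\mathcal G[r^Tc-\epsilon']}{\sum_lr_lG_l}>0.$$

So $(r,z)$ is an $\epsilon'$-pump that satisfies (6). Together with (14), this proves the formula for $e(\sigma)$. If $|\sigma^s|$ is constant, substituting $\sigma^s=|\sigma^s|\pi^s$ expresses $z^s$ as $Z(\pi^s)$, with $Z$ affine and $r^TZ\equiv-\epsilon'$. Proposition 3 then gives $e_{LP}(\sigma)=e(\sigma)$.

If all ratios of shifts are constant, then $V_s$ is bounded, and $e(\sigma)=0$ by the third property. Otherwise, keep only two classes whose ratio is not constant, say classes 1 and 2. On the support of $P$ define

$$\pi=\frac{c_1}{c_1+c_2},\qquad\omega=\frac1{c_1}+\frac1{c_2},\qquad\bar\pi=\frac{\int\pi\omega\,dP}{\int\omega\,dP}.$$

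Since $1/c_2=\pi\omega$ and $1/c_1=(1-\pi)\omega$,

$$\int\frac{\bar\pi-\pi}{c_1}\,dP=\int\frac{\pi-\bar\pi}{c_2}\,dP=\int(\pi-\bar\pi)^2\omega\,dP=:I>0.$$

Take $r=(\frac12,\frac12)$, $Z_1=\theta(\bar\pi-\pi)-\theta^2$, and $Z_2=\theta(\pi-\bar\pi)-\theta^2$. For both classes, $\int\ln(1+Z_j/c_j)\,dP=\theta I+O(\theta^2)$, which is positive for small $\theta>0$. Proposition 3 gives $e_{LP}(\sigma)\ge\theta^2$. ■

## Concluding remarks

Theorem 2 shows that the averaging argument of Jensen and Polyak, once the averages are weighted, is exact for shifts in a compact interval. Whatever infeasibility it cannot remove is approached by runs on smooth convex programs. Moreover, the best weights depend only on the schedule and not on the program.

Convergence itself is fragile. Any periodic variation in the ratios of the shifts, however small, makes the method fail on some linear program. Even $O(\ln s)$ changes in $s$ iterations can do so: exchanging two shifts at iterations $2,4,8,\dots$ is harmless if their ratio is at most 2, and can give a wrong limit otherwise.

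The size of the error, however, is of second order in the variation. Shifts that stay within ten percent of one another cause an error of at most about $0.12$ percent of a shift. Since this bound holds for every schedule in the interval, it also holds when the shifts are chosen adaptively from the iterates.

Our analysis assumes exact minimization and shifts that are bounded away from zero and infinity. The lower bounds also use our freedom to choose the initial multipliers. We have proved $e_{LP}(\sigma)=e(\sigma)$ for equidistributed schedules with a constant total shift and for the geometric exchanges of Theorem 1. Whether this equality holds for every schedule remains open.
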